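# Multi-task Learning of DNF Formulas and Rule Ensembles in Polynomial Time under Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that sharing rules across classification tasks can remove the computational barrier to Rule Ensemble Learning. The tasks draw on a common, unknown pool of conjunctions of any length, and each example carries one label bit for one task. The input distributions are arbitrary, and may differ among the tasks provided that they overlap.

Let an adversary choose a sufficiently large polynomial number of DNF formulas over the pool, such that no input satisfies nearly all of them. Add each term of the pool to each formula with a small inverse-polynomial probability. We prove that all the resulting formulas are PAC learnable in polynomial time. Without the perturbation, or without the condition on the inputs, the problem is as hard as worst-case DNF learning.

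The same algorithm learns weighted rule ensemble classifiers with Gaussian-perturbed weights, provided that the perturbation affects the labels at every input. For centered Gaussian weights and an identifiable pool, the rules themselves are recovered exactly. The technical core is a proof that predictors which are calibrated against low-degree products of their own outputs must be accurate.

**Keywords:** multi-task learning, rule ensemble learning, DNF formulas, smoothed analysis, multicalibration

## 1. Introduction

Rule Ensemble Learning (REL) seeks a classifier that is a weighted combination of conjunctions of basic propositions. Jawanpuria et al. (2015) approach it by generalizing the Hierarchical Kernel Learning of Bach (2009), and extend it to several tasks that share their rules. Their algorithm is polynomial in the size of its final active set. That size is not bounded in terms of the number of rules that generate the data, so efficient learnability does not follow. The gap has a good reason: a single rule ensemble can express any DNF formula, and distribution-free DNF learning is believed to be intractable.

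In that work, having many tasks adds to the computational burden. This paper shows that many tasks can be what makes the problem tractable. We give one polynomial-time algorithm for two smoothed models. In both, an adversary chooses the pool of rules, the input distributions and a base classifier for each task.

In the first model the tasks are DNF formulas, and each term of the pool is added to each formula with probability $q$ (Theorem 7). This probability may be so small that almost every formula is unchanged, so a typical task taken alone is still a worst-case instance. In the second model the tasks are weighted rule ensembles whose weights receive Gaussian noise (Theorem 8). Neither model perturbs the input distributions, limits the length of the rules, or requires the ancestors of a rule to be in the pool. We know of no earlier polynomial-time, distribution-free guarantee for learning shared conjunctions from random examples of such classification tasks.

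The algorithm never searches the lattice of conjunctions. In both models, every rule is approximately a linear combination of the tasks, up to an unknown positive factor $\kappa(x)$ common to all the rules. The coefficients are unknown too, and we do not try to find them. Instead we compute predictors whose residuals are uncorrelated with low-degree products of their own outputs. This property is inherited by every bounded linear combination of the tasks, including the unknown ones. A pointwise inequality for conjunctions then shows that the predictions reproduce each rule up to a common factor. Two further arguments pass through the nonlinear output of each task and show that the factor cannot vanish.

The results are theoretical. The polynomials have high degree, the number of tasks must exceed the number of rules by a polynomial factor, and the output is an explicit set of rules only in Theorem 9.

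Section 2 reviews earlier work. Section 3 defines the notions of task diversity and self-consistency and relates them to accuracy. Section 4 gives the algorithm, and Section 5 applies it to REL. Section 6 shows that two of the assumptions are needed, and Section 7 summarizes.

## 2. Related Works

### 2.1 Rule Ensembles and DNF Formulas

Practical REL methods generate candidate rules greedily (Friedman and Popescu, 2008) or by an active set method (Jawanpuria et al., 2015). For a single polynomial-size DNF formula on $p$ variables under an arbitrary distribution, the algorithm of Klivans and Servedio (2004) takes time $2^{\tilde O(p^{1/3})}$. Polynomial time is impossible under average-case complexity assumptions (Daniely and Shalev-Shwartz, 2016; Daniely and Vardi, 2021).

Known polynomial-time results restrict the inputs. Sellie (2009) learns random DNF formulas under the uniform distribution. Kalai et al. (2009) learn DNF formulas under smoothed product distributions. Chandrasekaran and Klivans (2025) learn juntas under smoothed Markov random fields.

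### 2.2 Multi-task Learning

The statistical benefit of a shared representation is well understood (Baxter, 2000), as is the role of task diversity (Tripuraneni et al., 2020). Those analyses assume that the empirical risk can be minimized.

Among efficient algorithms, Bairaktari et al. (2023) learn halfspaces that share a few input coordinates. Collins et al. (2024) learn functions of a few shared coordinates under a specific input distribution. Balcan et al. (2015) learn polynomials with shared structure using membership queries.

The closest results concern two-layer ReLU networks with a full-rank output layer (Bakshi et al., 2019; Ge et al., 2019). There, all outputs are observed on every example and are linear in the hidden units, and the polynomial-time guarantees need Gaussian or symmetric inputs. For arbitrary inputs, the algorithm of Bakshi et al. is exponential in the number of hidden units.

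### 2.3 Multicalibration

Our algorithm is an instance of the boosting procedure for multicalibration (Hébert-Johnson et al., 2018), with the polynomial tests of Gopalan et al. (2022). Its convergence proof is standard. Globus-Harris et al. (2023) show that multicalibration implies Bayes optimality under a weak learning assumption. Gollakota et al. (2023) use calibration to learn single-index models over known features, and Lemma 4 is a weighted form of that idea.

Lemma 3 draws on the folklore fact that a conjunction is well approximated by a rational function of degree one. The new step is to show that calibration across tasks determines hidden conjunctions, in spite of an unknown linear mixing and an unknown factor $\kappa(x)$.

## 3. Self-consistent Multi-task Predictors

### 3.1 Notations and Setup

An input $x\in\{0,1\}^p$ lists the values of $p$ basic propositions. Negations may be included among them, since the distributions are arbitrary. The unknown pool consists of distinct sets $v_0=\emptyset$ and $v_1,\dots,v_N\subseteq\{1,\dots,p\}$, each of size at most $k$, where $1\le k\le p$. The rules are
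$$\phi_j(x)=\prod_{i\in v_j}x_i,\qquad \phi=(\phi_0,\dots,\phi_N).$$

There are $T$ tasks. An example of task $t$ is a pair $(x,y)$ with $x\sim D_t$, $y\in\{0,1\}$ and
$$\Pr(y=1\mid x)=F_t(x)=u_t(z_t(x)),\qquad z_t=\langle w_t,\phi\rangle .$$
The weight vector $w_t\ne0$ and the nondecreasing link $u_t:\mathbb R\to[0,1]$ are unknown. We call $t$ a *threshold task* if $u_t$ takes at most two values. This covers noise-free rule ensemble classifiers, DNF formulas, and both of these with random label flips.

Let $D=\frac1T\sum_tD_t$. We write $\mathbb E$ and $\mathbb E_t$ for expectation under $D$ and $D_t$, and pointwise statements refer to the support of $D$. The *overlap* $L\ge1$ is a known bound on the density ratios:
$$\omega_t(x)=D_t(x)/D(x)\le L .$$
Thus $L=1$ means that all tasks have the same input distribution.

The error of a predictor $A_t$ is $\mathrm{err}_t=\mathbb E_t|F_t-A_t|$. For $\gamma\in(0,1]$, define
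$$\mu_t=\mathbb E_t\big[u_t(z_t+\gamma\|w_t\|_1)-u_t(z_t-\gamma\|w_t\|_1)\big].$$
For a noise-free classifier, $\mu_t$ is the mass within normalized margin $\gamma$ of the decision boundary.

### 3.2 Task Diversity

The data are described by the function $G:\{0,1\}^p\to[0,1]^{2T}$ with coordinates
$$G_{t1}=\omega_tF_t/L,\qquad G_{t0}=\omega_t(1-F_t)/L .$$
The learner cannot evaluate $G$. It can, however, estimate $\mathbb E[G_{tb}\psi]=\mathbb E_t[\mathbf 1(y=b)\psi]/L$ for any bounded function $\psi$ that it can compute.

**Definition 1** *The tasks are $(\kappa_0,\alpha)$-diverse if there are a function $\kappa$ with values in $[\kappa_0,1]$, where $\kappa_0>0$, and vectors $a_0,\dots,a_N\in\mathbb R^{2T}$ with $\|a_j\|_1\le1$, such that*
$$\mathbb E\,\big|\langle a_j,G\rangle-\kappa\phi_j\big|\le\alpha\qquad(j=0,\dots,N).$$

With identity links and $L=1$, a weight matrix of full column rank gives this property with constant $\kappa$. Allowing an arbitrary function $\kappa$ is what accommodates classification and differing input distributions. Neither $\kappa$ nor the vectors $a_j$ are given to the learner, and $\kappa$ need not be efficiently computable.

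### 3.3 Self-consistency Implies Accuracy

Fix $\tau\in(0,1]$. Let $h=1/\lceil8/\tau^2\rceil$ and $\mathcal G=\{0,h,2h,\dots,1\}$. We maintain a predictor $A:\{0,1\}^p\to\mathcal G^T$ of $F$ and a predictor $B:\{0,1\}^p\to\mathcal G^{2T}$ of $G$.

A *gate* is one of the functions $1-x_i$ or $\mathbf 1(A_t(x)\ge s)$ with $s\in\mathcal G$. The choice $s=0$ gives the constant gate. A *test* is the product of one gate and at most three coordinates of $B(x)$, with repetition allowed.

**Definition 2** *The pair $(A,B)$ is $\tau$-consistent if, for every test $\psi$, task $t$ and $b\in\{0,1\}$,*
$$\big|\mathbb E[(G_{tb}-B_{tb})\psi]\big|\le\tau,\qquad\big|\mathbb E_t[(F_t-A_t)\psi]\big|\le\tau. \tag{1}$$

For the rest of this section, assume that the tasks are $(\kappa_0,\tau)$-diverse and that $(A,B)$ is $\tau$-consistent. Put
$$\beta_j=\langle a_j,B\rangle,\qquad \Delta=\frac{11L\,(k\tau)^{1/4}}{\gamma\sqrt{\kappa_0}},\qquad\bar\mu=\sum_t\big(|a_{0,t0}|+|a_{0,t1}|\big)\mu_t .$$
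The functions $\beta_j$ appear only in the analysis. The first lemma says that they reproduce the rules up to the common factor $\beta_0$.

**Lemma 3** *For every $j$, $\ \mathbb E(\phi_j\beta_0-\beta_j)^2\le10\sqrt{k\tau}/\kappa_0$.*

Appendix A.2 contains the proof. It follows that $\beta_0^2z_t$ is close to a quadratic function of $B$, and hence to a combination of tests. This forces accuracy wherever $\beta_0$ is not small.

**Lemma 4** *For every $t$, $\ \mathbb E_t\big[\beta_0^2\,|F_t-A_t|\big]\le\Delta+\mu_t$.*

Appendix A.3 contains the proof. The remaining danger is that $\beta_0$ vanishes on part of the input space. The learner cannot inspect that region, because $a_0$ is unknown. The next theorem rules the danger out.

**Theorem 5** *Let the tasks be $(\kappa_0,\tau)$-diverse and let $(A,B)$ be $\tau$-consistent.*

*(a) For any $L$, every threshold task satisfies $\mathrm{err}_t\le6\kappa_0^{-1}\sqrt{\Delta+\mu_t}$.*

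*(b) If $L=1$, every task satisfies $\mathrm{err}_t\le6\kappa_0^{-3}\sqrt{\Delta+\mu_t+\bar\mu}$.*

Appendix A.4 contains the proof. For (a), the idea is that $A_t$ can be undecided only where $\beta_0$ is near zero. Calibration forces $\beta_0$ to have the same integral as $\kappa\ge\kappa_0$ over the undecided region, so that region must be small. For (b), one shows that $\beta_0$ is close to either $0$ or $\kappa$ at most points, and then compares their means.

## 4. Optimization Algorithm

There are only polynomially many tests, so a violation of (1) can be found by enumeration. Algorithm 1 corrects violations until none is left.

---

**Algorithm 1** Computing a self-consistent pair

**Input:** example oracles for the $T$ tasks, overlap $L$, tolerance $\tau$, confidence $\delta$.

1. Set $A\equiv0$ and $B\equiv0$.
2. Repeat at most $\lceil16T/\tau^2\rceil+1$ times:
   - Using fresh examples, estimate all the expectations in (1) to within $\tau/4$.
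   - If every estimate is smaller than $3\tau/4$ in absolute value, stop.
   - Otherwise take an estimate that is not. Let $\psi$ be its test, $\varsigma\in\{\pm1\}$ its sign, and $C$ the coordinate of $A$ or $B$ that it concerns.
   - For all $x$, replace $C(x)$ by the point of $\mathcal G$ nearest to $C(x)+\varsigma\tau\psi(x)/2$.

**Output:** $A$.

---

The pair $(A,B)$ is stored as the list of updates and is evaluated at an input by replaying that list.

**Theorem 6** *With probability at least $1-\delta$, Algorithm 1 stops at a $\tau$-consistent pair. It uses $O(T\tau^{-4}\log(2pT/(\tau\delta)))$ examples per task and time $p\cdot\mathrm{poly}(T,1/\tau,\log(p/\delta))$.*

Appendix A.5 contains the proof.

## 5. Rule Ensemble Learning

We now show that a small perturbation of the tasks makes them diverse. Throughout, the pool, the input distributions, the links and the base tasks are fixed before the perturbation is drawn. The learner is given the numerical parameters in each statement and sees only labelled examples.

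### 5.1 DNF Formulas

Let $\bar f_1,\dots,\bar f_T$ be arbitrary disjunctions of rules from $\phi_1,\dots,\phi_N$. Obtain $f_t$ by adding each of these rules to $\bar f_t$ with probability $q>0$, independently over rules and tasks. The labels of task $t$ are $y=f_t(x)$. We assume that, for every $x$,
$$\frac1T\sum_t\omega_t(x)\Pr\big(f_t(x)=0\big)\ge\nu. \tag{2}$$
In words, every input has probability at least $\nu$ of being labelled negative in the pooled data.

**Theorem 7** *Assume (2). There are $T_0$ and $1/\tau$, polynomial in $N,k,L,1/q,1/\nu,1/\epsilon$ and $1/\delta$, for which the following holds whenever $T\ge T_0$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\Pr_{x\sim D_t}\big[\mathbf 1(A_t(x)\ge1/2)\ne f_t(x)\big]\le\epsilon\qquad\text{for all }t=1,\dots,T .$$

Appendix A.6 contains the proof. By Theorem 6, the running time is polynomial. For fixed $k$, it is nearly linear in $p$, and the sample size is logarithmic in $p$.

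Here are three cases with $L=1$ in which (2) holds.

- The probability $q$ is at most $1/(2N)$, and every input falsifies at least a $2\nu$ fraction of the base formulas.
- The base formulas are empty, no input satisfies more than $s\ge2$ of the terms, and $q=1/s$. Then $\nu=1/4$.
- The tasks are independent, uniformly random labellings of the leaves of one decision tree of any depth. Then $q=\nu=1/2$.

When $L=1$, appending further tasks preserves diversity, since the vectors $a_j$ can be padded with zeros. The perturbed tasks therefore also allow any additional DNF formula over the pool to be learned, even one chosen after the perturbation.

### 5.2 Weighted Rule Ensembles

Let $\bar w_1,\dots,\bar w_T$ be arbitrary vectors with $\|\bar w_t\|_1\le1$. This is only a normalization, as the links are arbitrary. For $\sigma\in(0,1]$, let
$$w_t=\bar w_t+\sigma g_t,\qquad g_t\sim\mathcal N(0,I_{N+1})\ \text{independently}.$$
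Equal base vectors give the model of a common mean with task-specific deviations (Evgeniou and Pontil, 2004), which underlies one of the regularizers of Jawanpuria et al. (2015). We assume that the perturbation affects the labels at every input $x$:
$$\frac1T\sum_t\omega_t(x)\,\mathrm{Var}_{g}\big(F_t(x)\big)\ge\nu. \tag{3}$$
For noise-free classifiers $\mathbf 1(z_t>0)$ with $\bar w_t=0$, this holds with $\nu=1/4$ for every pool and all input distributions. For links with slope at least $\lambda$ on $[-2,2]$, it holds with $\nu$ of order $\lambda^2\sigma^2$.

**Theorem 8** *Assume (3), and assume that either all tasks are threshold tasks or $L=1$. There are $T_0$ and $1/\tau$, polynomial in $N,k,L,1/\sigma,1/\nu$ and $1/\epsilon$, for which the following holds whenever $T\ge T_0$. For every $t$, the expectation of $\mathrm{err}_t$ over the perturbation and the run of Algorithm 1 is at most $\epsilon$.*

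Appendix A.7 contains the proof.

### 5.3 Recovering the Rules

Under an arbitrary distribution, different pools can define the same functions, so exact recovery needs a further condition. Call the pool *$\eta$-identifiable* if, for each proposition $i$, the matrix
$$\big(\mathbb E[(1-x_i)\phi_j\phi_l]\big)_{j,l\,:\ i\notin v_j\cup v_l}$$
has smallest eigenvalue at least $\eta$. That is, the rules not containing $i$ remain linearly independent on the inputs with $x_i=0$. This holds for some $\eta>0$ whenever $D$ has full support.

**Theorem 9** *Let $L=1$ and $y=\mathbf 1(\langle g_t,\phi(x)\rangle>0)$, and let the pool be $\eta$-identifiable. From $\mathrm{poly}(N,k,1/\eta,1/\delta)$ such tasks, the pool can be recovered exactly with probability at least $1-\delta$, in time $\mathrm{poly}(p,N,1/\eta,1/\delta)$.*

Appendix A.8 contains the proof. The predictions give an estimate of the normalized kernel of the pool. The rank of this kernel on suitable subsets of the inputs counts the rules that contain a given conjunction. These counts guide a top-down search of the lattice that never leaves the ancestors of the pool and their children.

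## 6. Hardness Results

Neither the perturbation nor condition (2) can be removed from Theorem 7 without solving the worst-case problem.

**Proposition 10** *Suppose that a polynomial-time algorithm attains the conclusion of Theorem 7 for $L=1$ with polynomially many tasks, either (i) with $q=0$ and $\nu=1/3$, or (ii) with $q=1/2$ and without condition (2). Then DNF formulas are PAC learnable in polynomial time under every distribution.*

**Proof** Let $f$ be the formula to be learned, and take its terms as the pool. For (i), let $\lceil T/2\rceil$ of the $T\ge2$ tasks equal $f$, and let the others be empty. Then (2) holds. For (ii), let every base formula equal $f$, so that the perturbation changes nothing. In both cases the examples of all tasks can be simulated from examples of $f$. ∎

## 7. Summary

Slightly perturbed classification tasks that share a pool of conjunctions can be learned together in polynomial time, under arbitrary overlapping input distributions, provided that their labels are not saturated in the sense of (2) or (3). This includes DNF formulas, for which a single task is believed to be intractable. The algorithm only calibrates the tasks against one another's predictions, and the rules enter only the analysis.

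Three questions remain open. We do not know whether the overlap assumption is needed. We do not know whether arbitrary links and differing input distributions can be handled at the same time. We also do not know whether a polynomial-size set of explicit rules can be found without identifiability.

## Appendix A.

### A.1 Combinations of Tests

Say that a function has *cost* at most $c$ if it is a linear combination of tests whose coefficients have $\ell_1$-norm at most $c$. Such a function is bounded by $c$ in absolute value, and (1) holds for it with $c\tau$ in place of $\tau$.

For any $\theta:[0,1]\to\mathbb R$,
$$\theta(A_t)=\theta(0)+\sum_{s\in\mathcal G,\ s>0}\big(\theta(s)-\theta(s-h)\big)\mathbf 1(A_t\ge s).$$
So $\theta(A_t)$ has cost at most $|\theta(0)|$ plus the total variation of $\theta$.

We have $|\beta_j|\le1$. Multiplying a combination of tests by $\beta_j$ does not increase the $\ell_1$-norm of its coefficients, and gives a combination of tests as long as the degree in $B$ stays at most three.

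Finally, diversity with $\alpha=\tau$ and the first inequality in (1) give, for every $\psi$ of cost at most $c$,
$$\big|\mathbb E[(\kappa\phi_j-\beta_j)\psi]\big|\le2c\tau. \tag{4}$$

### A.2 Proof of Lemma 3

Let $r_j=\phi_j\beta_0-\beta_j$, and let $n_j=\sum_{i\in v_j}(1-x_i)$ count the violated propositions of rule $j$. For $\Lambda>0$, put
$$\psi=\beta_0-\beta_j-\Lambda n_j\beta_j .$$
Both $\beta_0\psi$ and $\beta_j\psi$ have cost at most $2+\Lambda k$. The identity
$$\kappa r_j=(\kappa\phi_j-\beta_j)\beta_0-(\kappa-\beta_0)\beta_j$$
and two applications of (4) give
$$\mathbb E[\kappa r_j\psi]\le4\tau(2+\Lambda k).$$

If $\phi_j(x)=1$, then $n_j=0$ and $r_j\psi=r_j^2$. If $\phi_j(x)=0$, then $n_j\ge1$ and $r_j=-\beta_j$, so
$$r_j\psi=\beta_j^2+\Lambda n_j\beta_j^2-\beta_0\beta_j\ \ge\ r_j^2+\Lambda\beta_j^2-|\beta_j|\ \ge\ r_j^2-\frac1{4\Lambda}.$$
Since $\kappa_0\le\kappa\le1$, it follows that
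$$\kappa_0\,\mathbb Er_j^2\le8\tau+4\Lambda k\tau+\frac1{4\Lambda}.$$
With $\Lambda=1/(4\sqrt{k\tau})$, the right side equals $8\tau+2\sqrt{k\tau}\le10\sqrt{k\tau}$. ∎

### A.3 Proof of Lemma 4

Rescale $w_t$ and the argument of $u=u_t$ so that $\|w_t\|_1=1$. This leaves $F_t$ and $\mu_t$ unchanged and gives $|z_t|\le1$. For $s\in[0,1]$, define
$$\theta(s)=\sup\big(\{z\in[-2,2]:u(z)<s\}\cup\{-2\}\big).$$
The function $\theta$ is nondecreasing with values in $[-2,2]$, so $\theta(A_t)$ has cost at most $6$.

For $z\in[-2,2]$, we have $u(z)\ge s$ if $z>\theta(s)$, and $u(z)<s$ if $z<\theta(s)$. Hence, for $|z|\le1$,
$$|u(z)-s|\le\frac{(u(z)-s)(z-\theta(s))}\gamma+\big(u(z+\gamma)-u(z-\gamma)\big). \tag{5}$$
To see this, note that both terms on the right are nonnegative. The first suffices when $|z-\theta(s)|\ge\gamma$. Otherwise both $s$ and $u(z)$ lie in $[u(z-\gamma),u(z+\gamma)]$, and the second suffices.

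The function $\psi=\beta_0\sum_jw_{tj}\beta_j-\theta(A_t)\beta_0^2$ has cost at most $7$, and
$$\beta_0^2\big(z_t-\theta(A_t)\big)=\psi+\beta_0\sum_jw_{tj}r_j .$$
By (1), the bound $\omega_t\le L$ and Lemma 3,
$$\mathbb E_t\big[\beta_0^2(F_t-A_t)(z_t-\theta(A_t))\big]\le7\tau+L\max_j\mathbb E|r_j|\le7\tau+\frac{\sqrt{10}\,L(k\tau)^{1/4}}{\sqrt{\kappa_0}}\le\gamma\Delta .$$
Now apply (5) with $z=z_t(x)$ and $s=A_t(x)$, multiply by $\beta_0^2\le1$, and take $\mathbb E_t$. ∎

### A.4 Proof of Theorem 5

Note that $11L\tau\le\Delta$. In each part we may assume that the quantity under the square root is at most $1$, since $\mathrm{err}_t\le1$.

**(a)** Let $F_t$ take values in $\{\ell,\ell'\}$, with $\ell\le\ell'$. Define
$$\varrho=\min(|A_t-\ell|,|A_t-\ell'|),\qquad \chi=\begin{cases}+1&\text{if }A_t\le(\ell+\ell')/2,\\-1&\text{otherwise.}\end{cases}$$
These have cost at most $2$ and $3$ respectively, and $0\le\varrho\le|F_t-A_t|\le1$.

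Let $\tilde A=\ell$ where $\chi=1$, and $\tilde A=\ell'$ elsewhere. Then $|F_t-\tilde A|=(F_t-\tilde A)\chi$ and $|A_t-\tilde A|=\varrho$. Therefore $|F_t-A_t|\le(F_t-A_t)\chi+2\varrho$, and (1) gives
$$\mathrm{err}_t\le3\tau+2\,\mathbb E_t\varrho. \tag{6}$$

Let $M=B_{t0}+B_{t1}\ge0$. Since $G_{t0}+G_{t1}=\omega_t/L$, every $\psi$ of cost at most $2$ satisfies
$$\big|\mathbb E_t[\psi]/L-\mathbb E[M\psi]\big|\le4\tau. \tag{7}$$
We apply (7) to $\varrho$, then (4) with $j=0$ to $M\varrho$, which has cost at most $4$, and then (7) to $\beta_0\varrho$:
$$\frac{\kappa_0}L\,\mathbb E_t\varrho\ \le\ \mathbb E[\kappa M\varrho]+4\tau\ \le\ \mathbb E[\beta_0M\varrho]+12\tau\ \le\ \frac1L\,\mathbb E_t[\beta_0\varrho]+16\tau .$$
By the Cauchy–Schwarz inequality and Lemma 4, $\mathbb E_t[\beta_0\varrho]\le\sqrt{\Delta+\mu_t}$. Substituting in (6),
$$\mathrm{err}_t\le\frac{2\sqrt{\Delta+\mu_t}+35L\tau}{\kappa_0}\le\frac{6\sqrt{\Delta+\mu_t}}{\kappa_0}.$$

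**(b)** Here $D_t=D$, $G_{t1}=F_t$ and $G_{t0}=1-F_t$ for all tasks. Let $S=\Delta+\mu_t+\bar\mu$, and define
$$\hat\kappa=\sum_{t'}\big(a_{0,t'1}A_{t'}+a_{0,t'0}(1-A_{t'})\big),\qquad d=\kappa-\beta_0 .$$
Diversity and Lemma 4 give
$$\mathbb E\big[\beta_0^2|\kappa-\hat\kappa|\big]\le\tau+\Delta+\bar\mu .$$
The function $\psi=\beta_0^2(\hat\kappa-\beta_0)$ has cost at most $3$, and $|d|\le2$. By (4),
$$\mathbb E[\beta_0^2d^2]=\mathbb E[d\psi]+\mathbb E\big[d\beta_0^2(\kappa-\hat\kappa)\big]\le6\tau+2(\tau+\Delta+\bar\mu)\le3S .$$

Next, $d^2\le d^2/\kappa=d-\beta_0d/\kappa$, and $\mathbb Ed\le2\tau$ by (4). Hence
$$\mathbb Ed^2\le2\tau+\sqrt{3S}/\kappa_0\le2\sqrt S/\kappa_0 .$$
Finally, $\kappa_0^2\le\kappa^2\le2\beta_0^2+2d^2$. Multiplying by $|F_t-A_t|\le1$ and using Lemma 4 once more,
$$\kappa_0^2\,\mathrm{err}_t\le2S+4\sqrt S/\kappa_0\le6\sqrt S/\kappa_0 .\qquad∎$$

### A.5 Proof of Theorem 6

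There are at most $(p+T|\mathcal G|)(2T+1)^3$ tests. The expectations in (1) can be written as
$$\frac1L\mathbb E_t[\mathbf 1(y=b)\psi]-\frac1T\sum_{t'}\mathbb E_{t'}[B_{tb}\psi]\qquad\text{and}\qquad\mathbb E_t[(y-A_t)\psi].$$
By Hoeffding's inequality and a union bound, $O(\tau^{-2}\log(2pT/(\tau\delta)))$ fresh examples per task and iteration make all estimates in all iterations accurate to within $\tau/4$, with probability at least $1-\delta$. Assume this event. If the stopping test is met, then (1) holds.

Consider the potential
$$\sum_{t,b}\mathbb E(G_{tb}-B_{tb})^2+\sum_t\mathbb E_t(F_t-A_t)^2,$$
which is initially at most $2T$. An update changes one summand. The true correlation has sign $\varsigma$ and magnitude at least $\tau/2$, and $|\psi|\le1$. Adding $\varsigma\tau\psi/2$ therefore lowers that summand by at least $\tau^2/2-\tau^2/4=\tau^2/4$.

Clipping to $[0,1]$ does not raise the summand, and rounding to $\mathcal G$ raises it by at most $h\le\tau^2/8$. So there are at most $16T/\tau^2$ updates. Replaying an update takes a constant number of arithmetic operations on grid values, which gives the time bound. ∎

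### A.6 Proof of Theorem 7

We use the following lemma here and in Appendix A.7.

**Lemma 11** *Let $\kappa$ be a fixed function. Suppose that, for each $x$ and $j$, the random variable $\langle a_j,G(x)\rangle$ has mean $\kappa(x)\phi_j(x)$ and is an average of $T$ independent variables with second moments at most $1$. Then $\mathbb E|\langle a_j,G\rangle-\kappa\phi_j|\le\tau$ for all $j$, except with probability at most $(N+1)/(\tau\sqrt T)$.*

**Proof** For fixed $x$ and $j$, the expected absolute deviation is at most $T^{-1/2}$. Average over $x\sim D$, then apply Markov's inequality and a union bound over $j$. ∎

Let $e_{tj}\in\{0,1\}$ indicate that rule $j$ is added to task $t$. All the vectors $a_j$ vanish on the coordinates $t1$. On the coordinates $t0$, set
$$a_{0,t0}=q/T,\qquad a_{j,t0}=(q-e_{tj})/T\quad(j\ge1).$$
Then $\|a_j\|_1\le1$.

Fix $x$ and $j\ge1$. If $\phi_j(x)=0$, then $f_t(x)$ is independent of $e_{tj}$, so $(q-e_{tj})(1-f_t(x))$ has mean zero. If $\phi_j(x)=1$, then $e_{tj}(1-f_t(x))=0$, so its mean is $q\Pr(f_t(x)=0)$. Thus Lemma 11 applies with
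$$\kappa(x)=\frac q{LT}\sum_t\omega_t(x)\Pr(f_t(x)=0).$$
By (2), this function takes values in $[\kappa_0,1]$ for $\kappa_0=q\nu/L$.

If $f_t$ consists of the rules indexed by $J_t$, then $f_t=\mathbf 1(z_t>0)$ for $z_t=\sum_{j\in J_t}\phi_j-\frac12$. Here $|z_t|\ge\frac12$ and $\|w_t\|_1\le N+\frac12$. Hence $\mu_t=0$ for $\gamma=1/(4N)$.

Choose $\tau$ so that $\Delta=(\epsilon\kappa_0/12)^2$. This $\tau$ is inverse-polynomial and does not depend on $T$. Take $T_0=(2(N+1)/(\tau\delta))^2$, and run Algorithm 1 with confidence $\delta/2$.

With probability at least $1-\delta$, the tasks are $(\kappa_0,\tau)$-diverse and the final pair is $\tau$-consistent. Theorem 5(a) then gives $\mathrm{err}_t\le\epsilon/2$ for all $t$. A misclassified input has $|f_t-A_t|\ge1/2$, so each misclassification probability is at most $\epsilon$. ∎

### A.7 Proof of Theorem 8

We write $\mathbb E_g$ for expectation over the perturbation.

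**Diversity.** Set $a_{j,t1}=g_{tj}/(2T)$ and $a_{j,t0}=0$. By Chebyshev's inequality, all $\|a_j\|_1\le1$ except with probability at most $(N+1)/T$.

Fix $x$, and let $\zeta_t=\langle g_t,\phi(x)\rangle/\|\phi(x)\|_2$. This is a standard normal variable, and $F_t(x)=U_t(\zeta_t)$ for a nondecreasing $U_t$ with values in $[0,1]$. Conditioning on $\zeta_t$ gives the identity used by Brillinger (1982):
$$\mathbb E_g[g_{tj}F_t(x)]=\frac{\phi_j(x)}{\|\phi(x)\|_2}\,\mathbb E_g[\zeta_tU_t(\zeta_t)] .$$
So Lemma 11 applies with
$$\kappa(x)=\frac1{2LT\|\phi(x)\|_2}\sum_t\omega_t(x)\,\mathbb E_g[\zeta_tU_t(\zeta_t)]\le1 .$$

To bound $\kappa$ from below, first consider a step function at a point $c$:
$$\mathrm{Var}_g\,\mathbf 1(\zeta_t>c)\le\tfrac12e^{-c^2/2}\le\frac2{\sqrt{2\pi}}e^{-c^2/2}=2\,\mathbb E_g[\zeta_t\mathbf 1(\zeta_t>c)] .$$
The function $U_t=\int_0^1\mathbf 1(U_t>s)\,ds$ is a mixture of step functions and constants, and the variance is convex. Hence $\mathrm{Var}_g\,U_t(\zeta_t)\le2\,\mathbb E_g[\zeta_tU_t(\zeta_t)]$. By (3),
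$$\kappa\ge\kappa_0:=\frac\nu{4L\sqrt{N+1}} .$$

**Margins.** We have $\mathbb E_g\|w_t\|_1\le N+2$. For each $x$, the variable $z_t(x)$ is normal with standard deviation at least $\sigma$, because $\phi_0=1$. Its density is therefore at most $1/(2\sigma)$. Also, $\int_{\mathbb R}(u_t(z+c)-u_t(z-c))\,dz\le2c$ for $c>0$. Splitting according to whether $\|w_t\|_1>R$ gives
$$\mathbb E_g\mu_t\le\frac{N+2}R+\frac{\gamma R}\sigma .$$
The best choice of $R$ yields $\mathbb E_g\mu_t\le m:=2\sqrt{(N+2)\gamma/\sigma}$. Since $\bar\mu=\frac1{2T}\sum_t|g_{t0}|\mu_t$ and $\mu_t\le1$, the Cauchy–Schwarz inequality gives $\mathbb E_g\bar\mu\le\sqrt m$.

**Conclusion.** Run Algorithm 1 with confidence $\epsilon/4$. By Theorems 5 and 6, Lemma 11 and Jensen's inequality, the expected error of any task is at most
$$\frac\epsilon4+\frac{N+1}T+\frac{N+1}{\tau\sqrt T}+6\kappa_0^{-3}\sqrt{\Delta+m+\sqrt m}.$$
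Choose first $\gamma$ and then $\tau$ so that the last term is at most $\epsilon/2$. Both are inverse-polynomial and independent of $T$. Then choose $T_0$ so that the two middle terms sum to at most $\epsilon/4$. ∎

### A.8 Proof of Theorem 9

**The kernel.** Let $\Phi=\phi/\|\phi\|_2$ and $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$. A Gaussian hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$ (see Goemans and Williamson, 1995). Hence
$$\Pr_g\big(F_t(x)\ne F_t(x')\big)=\frac{\arccos K(x,x')}\pi .$$
Apply Theorem 8 with $\sigma=1$, $\nu=1/4$ and an accuracy $\epsilon$ to be chosen, and put
$$\hat K(x,x')=\cos\Big(\frac\pi T\sum_t|A_t(x)-A_t(x')|\Big).$$
For independent $x,x'\sim D$, the expectation of $|\hat K-K|$ over all the randomness is at most $\pi(2\epsilon+T^{-1/2})$. Moreover $|\hat K-K|\le2$, and $\hat K(x,x)=K(x,x)=1$.

**Ranks count rules.** Let
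$$\Gamma_i=\mathbb E[(1-x_i)\Phi\Phi^\top],\qquad\Gamma_Z=\sum_{i\in Z}\Gamma_i,\qquad\lambda=\frac\eta{N+1}.$$
Row $j$ of $\Gamma_Z$ is zero if $Z\subseteq v_j$. Identifiability and $\|\phi\|_2^2\le N+1$ give
$$\Gamma_Z\succeq\lambda\,\mathrm{diag}\big(\mathbf 1(Z\not\subseteq v_j)\big)_j .$$
So the nonzero eigenvalues of $\Gamma_Z$ are at least $\lambda$, and
$$n(Z):=\#\{j:Z\subseteq v_j\}=N+1-\mathrm{rank}\,\Gamma_Z .$$

**Estimating the ranks.** Draw fresh inputs $x^1,\dots,x^m$ from $D$. Let $\mathbf K$ and $\hat{\mathbf K}$ be the $m\times m$ matrices of $K/m$ and $\hat K/m$ on this sample, and let $\hat\Gamma_i$ be the empirical version of $\Gamma_i$. The expected squared Frobenius norm of $\hat{\mathbf K}-\mathbf K$ is at most $2\pi(2\epsilon+T^{-1/2})$. That of $\hat\Gamma_i-\Gamma_i$ is at most $1/m$.

By Markov's inequality, polynomial choices of $1/\epsilon$, $T$ and $m$ make all these $p+1$ norms at most $\lambda/(5(k+1))$, with probability at least $1-\delta$. Of these choices, only $m$ depends on $p$.

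For $|Z|\le k+1$, let $C$ be the diagonal matrix with entries $\sum_{i\in Z}(1-x^l_i)\le k+1$. The nonzero eigenvalues of $C^{1/2}\mathbf KC^{1/2}$ are those of $\sum_{i\in Z}\hat\Gamma_i$. By two applications of Weyl's inequality, the computable matrix $C^{1/2}\hat{\mathbf K}C^{1/2}$ has exactly $\mathrm{rank}\,\Gamma_Z$ eigenvalues of at least $3\lambda/5$, and its other eigenvalues are at most $2\lambda/5$. Thus $n(Z)$ can be computed for every such $Z$.

**The search.** Let $n'(Z)$ be $n(Z)$ minus the number of rules already found that contain $Z$. Start from $Z=\emptyset$, and add a proposition $i\notin Z$ as long as there is one with $n'(Z\cup\{i\})>0$.

When this stops, some rule not yet found contains $Z$, and no such rule contains it strictly. Hence $Z$ is a new rule. Repeating the search $N+1$ times recovers the pool with $O(Nkp)$ evaluations of $n$. ∎
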